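# BEYOND TWO STAGES: OPTIMAL DISTORTION TRANSFER FOR RANDOMIZED HADAMARD QUANTIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalar quantizers are designed for a Haar rotation and deployed with randomized Hadamard transforms (RHTs). The best known comparison bounds the distortion gap of two RHTs by $56B/d$, where $B$ is the largest centroid of a symmetric codebook. We determine the rate at every depth. With $r\ge2$ stages, the gap on a unit input $x$ is $O_r(\|x\|_4^4\,d^{-(r-1)})$, uniformly over all codebooks with a point in $[-1,1]$. Each additional stage therefore gains a factor $d$, and neither $B$ nor the bit-width enters. The rate is attained by the Lloyd–Max codebook at every depth and every bit-width, which for $r=2$ proves a recent conjecture. For two stages we also find the asymptotically optimal constant: $56$ can be replaced by $7/(2\sqrt{2\pi})+o(1)\approx1.396$, and by nothing smaller. In particular, the worst-case one-bit gap is $(7/(2\pi)+o(1))/d$. The proofs separate the gap into a moment term and a lattice term, and show that one Walsh–Hadamard stage shrinks both by a factor of order $d$.

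## 1 Introduction

A common way to compress a vector is to rotate it at random and round each coordinate to a fixed codebook (Vargaftik et al., 2021; Zandieh et al., 2026). The analysis assumes a Haar rotation, whereas implementations use a few RHTs at $O(d\log d)$ time each. Several libraries use three (see Ben-Basat et al., 2026). *How much distortion separates $r$ RHTs from a Haar rotation?*

Ben-Basat et al. (2026) bound the Wasserstein distance between a two-stage coordinate and a Gaussian, which gives a gap of $O(B/\sqrt d)$. Anonymous (2026) works with the loss directly and obtains $56B/d$. That paper shows that the rate is tight at one bit and conjectures tightness at every bit-width. Its bound does not improve with further stages or with a spread-out input, and its constant is far above its computed examples.

**Table 1:** Distortion gap to a Haar rotation. $B$ and $\rho$ are the largest and smallest centroid magnitudes. Lloyd–Max codebooks have $\rho\le1$.

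| | stages | gap | tightness |
|---|---|---|---|
| Ben-Basat et al. (2026) | 2 | $O(B/\sqrt d)$ | no |
| Anonymous (2026) | 2 | $56B/d$ | rate, at one bit |
| Theorem 3 | 2 | $(7/(2\sqrt{2\pi})+o(1))B/d$ | rate and constant |
| Theorems 1, 2 | $r\ge2$ | $O_r((1+\rho)\lVert x\rVert_4^4/d^{r-1})$ | rate, at every bit-width |

Our contributions:

- **Transfer at every depth** (Theorem 1). The gap is $O_r((1+\rho)\|x\|_4^4/d^{r-1})$ for every codebook. For the Lloyd–Max codebooks it is $O(d^{-2})$ with three stages on any input, and with two stages when $\|x\|_4^4=O(1/d)$.
- **Tightness at every bit-width** (Theorem 2). We compute the leading term on a family of inputs and show that it never vanishes for Lloyd–Max codebooks. This settles Conjecture 1 of Anonymous (2026).
- **The optimal two-stage constant** (Theorem 3). It is attained by a flat vector on a two-dimensional subspace of $\mathbb F_2^m$.

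**What is not new.** Removing the quadratic part of the loss is due to Ben-Basat et al. (2026). The decomposition into kinks, the identity (1) below and the treatment of a sphere coordinate as a Rademacher mixture are from Anonymous (2026). We use a variant of the least common denominator of Rudelson & Vershynin (2008), the MacWilliams identity, and Hamming's packing argument. Our part is to control the moments and the denominator through repeated Hadamard stages, and to solve the extremal problem that determines the constant.

## 2 Setting

Let $d=2^m$ and index coordinates by $F=\mathbb F_2^m$. Put $\chi_j(k)=(-1)^{j\cdot k}$ and $H_{kj}=d^{-1/2}\chi_j(k)$. Let $D,D_1,D_2,\dots$ be independent diagonal matrices of uniform signs. For a unit input $x$, set
$$u^{(0)}=x,\qquad u^{(n)}=HD_nu^{(n-1)}.$$
The $r$-RHT outputs $u^{(r)}$. Write $S_u=\sum_k\eta_ku_k$ with fresh uniform signs $\eta_k$. Every coordinate of $\sqrt d\,u^{(r)}$ has the law of $Y:=S_{u^{(r-1)}}$.

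Let $\theta$ be uniform on the sphere. For the input $\theta$, every $u^{(n)}$ is uniform, so the scaled Haar coordinate $X$ has the law of $S_\theta$. We write $G$ for a standard Gaussian, $\varphi$ for its density, and $s_p(u)=\sum_ku_k^p$. Note that $1/d\le s_4(x)\le1$. Since $\mathbb ES_x^4=3-2s_4(x)$,
$$\mathbb E\,s_4(HDx)=\frac{3-2s_4(x)}d,\qquad \mathbb E\,s_4(\theta)=\frac3{d+2}.\tag{1}$$

A codebook $\mathcal C=\{c_1<\dots<c_N\}$ has knots $t_i=(c_i+c_{i+1})/2$, widths $w_i=c_{i+1}-c_i$ and loss $\ell(z)=\min_i(z-c_i)^2$. Put $B=\max|c_i|$ and $\rho=\min|c_i|$. The difference between the mean squared errors under the two rotations, and the corresponding difference on a kink, are
$$\operatorname{gap}_r(\mathcal C,x)=\mathbb E\ell(Y)-\mathbb E\ell(X),\qquad \Delta_r(t)=\mathbb E|Y-t|-\mathbb E|X-t|.$$
The function $\Delta_r$ is even. We write $\operatorname{gap}_r(b,x)$ when $\mathcal C$ is the $2^b$-point Lloyd–Max codebook of $X$.

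Let $[\![y]\!]$ be the Euclidean distance from a vector or scalar $y$ to the integer lattice. It is even, subadditive and 1-Lipschitz. With $\omega=d^{1/16}$, define the *denominators* of a unit vector $u$ by
$$L_\alpha(u)=\min\{\lambda\ge\omega:\ [\![\lambda u]\!]\le\alpha\},\qquad L(u)=L_{2\log d}(u).$$
The minimum exists for every $\alpha>0$ by Dirichlet's approximation theorem. Thus $1/L(u)$ is the spacing of the coarsest grid, finer than $1/\omega$, that nearly contains the entries of $u$.

Constants $c,C$ and the terms $O(\cdot)$ and $o(1)$ may depend on parameters declared fixed. They are uniform in $x$ and $t$. Statements about denominators are for sufficiently large $d$.

## 3 Optimal distortion transfer

**Lemma 1 (Kink decomposition).** *For every codebook,*
$$\operatorname{gap}_r(\mathcal C,x)=-\sum_iw_i\Delta_r(t_i),\qquad\sum_iw_i\le2B,\qquad\sum_iw_ie^{-|t_i|}\le3+2\rho.$$

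A kink can distinguish $Y$ from $X$ through the moments of the weights or through their lattice structure. The next two propositions control these effects.

**Proposition 1 (Moment contraction).** *Fix $n\ge1$ and $f=s_{2j_1}\cdots s_{2j_q}$ with all $j_i\ge2$. Call $\nu=\sum_i(j_i-1)$ the weight of $f$. Then*
$$|\mathbb Ef(u^{(n)})-\mathbb Ef(\theta)|\le Cd^{-(n+\nu-1)}.$$

**Proposition 2 (Lattice refinement).** *Let $\Lambda(x)=d\,\mathbb E\,L_{\omega/8}(u^{(1)})^{-2}$. Then $\Lambda(x)\le Cs_4(x)$, and for fixed integers $n,A\ge1$,*
$$\mathbb E\,L(u^{(n)})^{-2}\le C\big(\Lambda(x)d^{-n}+d^{-A}\big).$$

**Lemma 2 (Kink expansion).** *Fix $r\ge2$ and $\sigma>0$. For all $t\ge0$,*
$$\Big|\Delta_r(t)+\frac{s_4(x)}6\Big(\frac{-2}d\Big)^{r-1}\varphi''(t)\Big|\le\Big(\frac23+o(1)\Big)\varphi(t)e^{(t-\sigma)^2/2}\,\mathbb E\,L(u^{(r-1)})^{-2}+O(e^{-\sigma t}d^{-r}).$$

**Theorem 1 (Transfer at every depth).** *For every $r\ge2$ there is $C_r$ such that, for every $d=2^m$, every unit $x$ and every codebook,*
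$$|\operatorname{gap}_r(\mathcal C,x)|\le C_r(1+\rho)\,\frac{\|x\|_4^4}{d^{\,r-1}}.$$
*In particular, $|\operatorname{gap}_r(b,x)|\le2C_r\|x\|_4^4/d^{r-1}$ for all $b$.*

*Proof.* Take $\sigma=1$ in Lemma 2, apply Proposition 2 with $n=r-1$ and $A=r$, and use $1/d\le s_4(x)$. For large $d$ this gives
$$|\Delta_r(t)|\le Ce^{-|t|}s_4(x)d^{-(r-1)}.\tag{2}$$
For every $d$ we have $|\Delta_r(t)|\le2e^{1/2-|t|}$, because $y_+\le e^y$ and $\mathbb Ee^{S_u}\le e^{1/2}$. So (2) holds for all $d$ after enlarging $C$. Now apply Lemma 1. Lloyd–Max centroids are conditional means of $X$, so $\rho^2\le\mathbb EX^2=1$. □

The factor $\rho$ is needed, since the codebook $\{\pm\rho\}$ has gap $-2\rho\Delta_r(0)$.

**Corollary 1 (Relative gap).** *For the $b$-bit Lloyd–Max codebook, the absolute gap divided by the Haar distortion is at most $2C_r4^b\|x\|_4^4/d^{r-1}$.*

*Proof.* The Haar distortion is at least $4^{-b}$ (Zandieh et al., 2026). □

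The relative gap therefore vanishes whenever $4^b\ll d^{r-1}$. The earlier bound required $B4^b\ll d$.

For the remaining results, let $q$ be the $b$-bit Lloyd–Max quantizer of $G$, and put
$$\mathcal D_b=\mathbb E(G-q(G))^2,\qquad J_b=\mathbb E\big[(G-q(G))^2\,q(G)\,(G+q(G))\big].$$
We have $J_b>0$ because $q(G)$ has the sign of $G$.

**Theorem 2 (Tightness at every bit-width).** *Fix $r\ge2$, $b\ge1$ and $x=(\cos\vartheta,\sin\vartheta,0,\dots,0)$ with $\tan\vartheta$ irrational. Then*
$$\lim_{d\to\infty}d^{r-1}\operatorname{gap}_r(b,x)=\frac{(-2)^r}{12}\,s_4(x)J_b\neq0.$$
*Hence $\sup_x|\operatorname{gap}_r(b,x)|=\Theta(d^{-(r-1)})$.*

The optimal constant requires a sharp version of Proposition 2 for one stage.

**Proposition 3 (Mean-square spacing).** *Uniformly over unit $x$,*
$$d\,\mathbb E\,L(u^{(1)})^{-2}\le\min\{5/2,\ 3-2s_4(x)\}+o(1).$$

The second bound is a fourth-moment estimate. The first rests on the fact that, when a sign pattern produces a coarse lattice, flipping the sign of a small coordinate produces a fine one.

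**Theorem 3 (Optimal two-stage constant).** *Over all codebooks with $B>0$, or over the symmetric ones,*
$$\lim_{d\to\infty}d\,\sup_{\mathcal C,x}\frac{|\operatorname{gap}_2(\mathcal C,x)|}B=\frac7{2\sqrt{2\pi}}.$$
*For every fixed $b$,*
$$\limsup_{d\to\infty}d\,\sup_x|\operatorname{gap}_2(b,x)|\le\tfrac74(1-\mathcal D_b).$$
*At $b=1$ the limit exists and equals $7/(2\pi)$.*

*Proof outline (Section A.7).* Lemma 2 and Proposition 3 bound $d|\Delta_2(t)|$ by $\varphi(0)\big(\frac13s_4+\frac23\min\{\frac52,3-2s_4\}\big)+o(1)$. The bracket is largest at $s_4=1/4$, where it equals $7/4$. Section 4 gives a matching input. □

**Corollary 2 (DRIVE).** *The biased error $1-\frac1d\mathbb E\|u^{(r)}\|_1^2$ of DRIVE is at most $1-\frac2\pi+\frac{5+o(1)}{2\pi d}$ for $r=2$, and at most $1-\frac2\pi-\frac1{\pi d}+O(d^{-2})$ for fixed $r\ge3$.*

The previous bound was $1-\frac2\pi+\frac{22}d$ (Anonymous, 2026).

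## 4 Exact distortion gaps

Stirling's formula gives, for even $n$ (Anonymous, 2026, Lemmas 5 and 6),
$$\mathbb E\Big|\frac{\eta_1+\dots+\eta_n}{\sqrt n}\Big|=\sqrt{\frac2\pi}\Big(1-\frac1{4n}+O(n^{-2})\Big),\qquad\mathbb E|X|=\sqrt{\frac2\pi}\Big(1+\frac1{4d}+O(d^{-2})\Big).\tag{3}$$
The one-bit codebook is $\{\pm\mathbb E|X|\}$. If $x$ is flat on a subspace of $F$ with at most four points, the nonzero entries of $u^{(1)}$ have equal magnitude, so (3) gives the gap.

| points in the subspace | nonzero entries of $u^{(1)}$ | $\lim d\cdot\operatorname{gap}_2(1,x)$ |
|---|---|---|
| 1 | $d$ | $2/\pi\approx0.637$ |
| 2 | $d/2$ | $3/\pi\approx0.955$ |
| 4 | $d/4$ or $d$, equally likely | $7/(2\pi)\approx1.114$ |

In the last row, the eight sign patterns with product $+1$ are signed characters of the subspace and give $d/4$ nonzero entries. The other eight give a flat vector. For this input,
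$$\Delta_2(0)=-\sqrt{\frac2\pi}\Big(\frac58+\frac14\Big)\frac1d+O(d^{-2})=-\frac{7\varphi(0)}{4d}+O(d^{-2}).\tag{4}$$
The first two rows agree with the values computed by Anonymous (2026, Table 3). The third exceeds every entry of that table, and by Theorem 3 it is the asymptotic worst case at one bit.

## 5 Related work

**Structured rotations.** Zilca & Mendelson (2026) and Ben-Basat et al. (2026) study two-stage coordinates in Kolmogorov and Wasserstein distance, where the rate is $d^{-1/2}$. The latter also treat vector quantization with three stages. Feng et al. (2026) and Lin et al. (2026) analyze a single stage with dithering. The closest work is Anonymous (2026), which compares each of $Y$ and $X$ with $G$. Since $\mathbb E|X|-\mathbb E|G|$ has order $1/d$, that route cannot go below $1/d$.

**Normal approximation and arithmetic structure.** El Karoui & Jiao (2009) derive correction terms for kinks by zero-biasing. Klartag & Sodin (2012) show that generic weights improve the Berry–Esseen rate, using the distance from their multiples to the integer lattice. Our weights are generated by discrete signs and may lie exactly on a lattice. The polynomials of Section A.2 are complete weight enumerators, whose behavior under the Hadamard transform is classical (MacWilliams & Sloane, 1977; Nebe et al., 2001).

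## 6 Limitations and conclusion

**Limitations.** (1) We do not compute $C_r$, and Theorem 3 has no rate of convergence. For a numerical guarantee at a given $d$, the explicit bound $56B/d$ is still needed. (2) For Lloyd–Max codebooks with $b\ge2$, we determine the rate but only bound the constant. (3) The results concern the mean over the signs. (4) We report no experiments.

**Conclusion.** The worst-case Lloyd–Max distortion gap of $r\ge2$ RHTs has order $d^{-(r-1)}$ at every bit-width. Optimal constants for $r\ge3$ remain open.

## A Proofs

Call a unit vector *spread* if $\|u\|_\infty\le d^{-1/4}$. For every unit $v$, Hoeffding's inequality gives
$$\Pr(\|HDv\|_\infty>h)\le2de^{-dh^2/2}.\tag{5}$$
So $\theta$ and each $u^{(n)}$ with $n\ge1$ are spread, except with probability smaller than every power of $1/d$. By Jensen's and Khintchine's inequalities, $\kappa=d\,s_4(HDv)$ satisfies
$$\mathbb E\kappa^p\le\mathbb ES_v^{4p}\le\mathbb EG^{4p}\qquad(p=1,2,\dots).\tag{6}$$

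### A.1 Proof of Lemma 1

The function $\ell(z)-z^2=\min_i(c_i^2-2c_iz)$ is piecewise linear, and its slope drops by $2w_i$ at $t_i$. It therefore equals $-\sum_iw_i|z-t_i|$ plus an affine function. Both $X$ and $Y$ have mean 0 and variance 1, which gives the identity. Also $\sum w_i=c_N-c_1\le2B$.

If $0\notin(c_i,c_{i+1})$, convexity gives $w_ie^{-|t_i|}\le\int_{c_i}^{c_{i+1}}e^{-|z|}dz$. These terms sum to at most 2. If $0\in(c_i,c_{i+1})$, then $w_i=2|t_i|+2\rho$, and this term is at most $1+2\rho$. □

### A.2 Proof of Proposition 1

Let $2p$ be the degree of $f$. For a subspace $V\subseteq\mathbb F_2^{2p}$, put
$$Z(V)=\Big\{k\in F^{2p}:\sum_iv_ik_i=0\text{ for all }v\in V\Big\},\qquad f_V(x)=\sum_{k\in Z(V)}x_{k_1}\cdots x_{k_{2p}}.$$
The group $Z(V)$ has $d^{2p-\dim V}$ elements, and its annihilator is $Z(V^\perp)$. Expanding $H$ and summing characters gives
$$f_V(Hy)=d^{\,p-\dim V}f_{V^\perp}(y).\tag{7}$$

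For a perfect matching $\pi$ of $\{1,\dots,2p\}$, let $V_\pi$ be spanned by the vectors $e_i+e_{i'}$ with $\{i,i'\}\in\pi$. Call $V$ *admissible* if it contains some $V_\pi$. On the sphere, $f_{V_\pi}=\|x\|_2^{2p}=1$ is a sum of nonnegative terms. Hence an admissible $V$ has $0\le f_V\le1$, and $f_V\equiv1$ if $\dim V=p$.

Let $Tf(x)=\mathbb Ef(HDx)$. Averaging over $D$ keeps exactly the tuples in which every value occurs an even number of times. These form the set $\bigcup_\pi Z(V_\pi)$. By (7) and inclusion–exclusion over nonempty sets $\mathcal P$ of matchings,
$$Tf_V=d^{\,p-\dim V}\sum_{\mathcal P}(-1)^{|\mathcal P|+1}f_{V^\perp+\sum_{\pi\in\mathcal P}V_\pi}.$$
Every subspace on the right is admissible, and the number $M$ of terms depends only on $p$.

Let $o_n$ be the largest oscillation of $T^nf_V$ on the sphere, over admissible $V$. Then $o_0\le1$. If $\dim V=p$, the oscillation is zero. If $\dim V=p+\nu$ with $\nu\ge1$, it is at most $Md^{-\nu}o_{n-1}$. Hence $o_n\le(M/d)^n$, and in the second case the oscillation is at most $M^nd^{-(n+\nu-1)}$.

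Our $f$ equals $f_V$, where $V$ is the direct sum of the even-weight subspaces on blocks of sizes $2j_1,\dots,2j_q$. This $V$ is admissible and has dimension $p+\nu$. Finally, $\mathbb Ef(u^{(n)})=T^nf(x)$ and $\mathbb Ef(\theta)=\mathbb E\,T^nf(\theta)$. □

### A.3 Proof of Proposition 2

For a unit vector $u$, the coordinates with $u_k^2\le2s_4(u)$ carry at least half of the squared norm. If $0\le\lambda\le(8s_4(u))^{-1/2}$, they satisfy $|\lambda u_k|\le1/2$, so $[\![\lambda u]\!]\ge\lambda/\sqrt2$. Therefore
$$L_\alpha(u)^{-2}\le8s_4(u)\qquad\text{for }\alpha\le\omega/2.\tag{8}$$

**Lemma 3 (Packing).** *Let $y\in\mathbb R^d$, take $M$ disjoint blocks of coordinates, and let $K\le M$. Suppose that $[\![2HD(y1_S)]\!]\ge2\varepsilon$ for every sign matrix $D$ and every union $S$ of between 1 and $2K$ blocks. Then $\Pr([\![HDy]\!]<\varepsilon)\le\binom MK^{-1}$.*

*Proof.* For a set $I$ of $K$ blocks, let $D^I$ be $D$ with the signs on those blocks reversed. If $I\ne I'$, then $HD^Iy-HD^{I'}y=2HD^I(y1_S)$, where $S$ is the union of the blocks in $I\triangle I'$. By subadditivity, the events $[\![HD^Iy]\!]<\varepsilon$ are disjoint. Each has the probability in question. □

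**Lemma 4 (First stage).** *For a fixed integer $A\ge1$ and every unit $x$,*
$$\Pr\Big(L_{\omega/8}(HDx)<c\sqrt{d/s_4(x)}\Big)\le Cs_4(x)^A.$$

*Proof.* *Step 1 (choosing a scale).* The coordinates with $1/(4d)<x_j^2\le2s_4(x)$ carry squared mass at least $1/4$. Sort them into the classes $a/2<|x_j|\le a$ with $a=1,\frac12,\frac14,\dots$. Since $\sum_a\sqrt a<4$, some class $J$ has squared mass at least $\sqrt a/16$. For this class,
$$|J|\ge a^{-3/2}/16,\qquad 1/(2\sqrt d)\le a\le3\sqrt{s_4(x)}.$$
Put $u=HDx$, $K=2A+2$ and $c_0=1/(16K)$. It suffices to show that $L_{\omega/8}(u)\ge c_0\sqrt d/a$ except with probability $Ca^{2A}$. We may assume that $a$ is below a small constant, since otherwise this is trivial.

*Step 2 (small multiples).* By (8), $L_{\omega/8}(u)<a^{1/8}\sqrt d$ forces $d\,s_4(u)>a^{-1/4}/8$. By (6) with $p=8A$, this has probability at most $Ca^{2A}$.

*Step 3 (one larger multiple).* Fix $s\in[a^{1/8},c_0/a]$, and put $y=s\sqrt d\,x$ and $h=\lceil a^{-1/4}s^{-2}\rceil\le2a^{-1/2}$. Choose $\lfloor1/(32a)\rfloor$ disjoint blocks of size $h$ in $J$. For a union $S$ of between 1 and $2K$ blocks, each entry of $2HD(y1_S)$ has magnitude at most
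$$4Khsa\le4K(sa+a^{3/4}/s)\le4K(c_0+a^{5/8})\le1/2.$$
The distance from this vector to the lattice is thus its norm, which is at least $sa\sqrt{hd}\ge a^{7/8}\sqrt d$. By Lemma 3, $[\![s\sqrt d\,u]\!]\ge a^{7/8}\sqrt d/2$ except with probability $Ca^K$.

*Step 4 (all larger multiples).* Apply Step 3 on a grid of mesh $a^{7/8}/4$, which needs $O(a^{-2})$ points. Except with probability $Ca^{2A}$, every $s\in[a^{1/8},c_0/a]$ then satisfies
$$[\![s\sqrt d\,u]\!]\ge a^{7/8}\sqrt d/4>\omega/8.$$
Together with Step 2, this proves the claim. □

**Lemma 5 (Later stages).** *Fix an integer $A\ge1$ and $\gamma\in(0,1/8]$. There is $\gamma'\in(0,\gamma]$ such that, for every spread $v$,*
$$\Pr\Big(L_{\gamma'\omega}(HDv)<c\sqrt d\,\min\{L_{\gamma\omega}(v),d^A\}\Big)\le Cd^{-A}.$$

*Proof.* Put $u=HDv$, $\alpha=\gamma\omega$, $K=16A+8$, $Q=2^{2K+1}$ and $\gamma'=\gamma/(4Q)$. Since $s_4(v)\le d^{-1/2}$, Lemma 4 gives $L_{\gamma'\omega}(u)\ge cd^{3/4}>\omega\sqrt d$ except with probability $Cd^{-A}$. It remains to exclude the multiples $s\sqrt d$ with
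$$\omega\le s<\min\{L_\alpha(v),d^A\}/Q.$$

Fix such an $s$. Then $[\![Qsv]\!]>\alpha$. The set $J=\{j:[\![Qsv_j]\!]\ge\alpha/(2\sqrt d)\}$ satisfies $\alpha^2\le|J|/4+\alpha^2/4$, so $|J|\ge3\gamma^2d^{1/8}$.

Take $S\subseteq J$ with $1\le|S|\le2K$ and any signs $\delta_j$, and put $f=2s\sum_{j\in S}\delta_jv_j\chi_j$. Let $E$ be a subspace complementary to $S^\perp$ in $F$. The characters $\chi_j$ with $j\in S$ are distinct on $E$, and $2|E|$ divides $Q$. For $j\in S$ and every $k\in F$, orthogonality gives
$$\sum_{e\in E}\chi_j(k+e)f(k+e)=2|E|\,s\delta_jv_j.$$
Multiply by the integer $Q/(2|E|)$, use subadditivity, and average over $k$:
$$\frac\alpha{2\sqrt d}\le[\![Qsv_j]\!]\le\frac Q{2d}\sum_k[\![f(k)]\!]\le\frac Q{2\sqrt d}[\![f]\!].$$
Thus $[\![f]\!]\ge\alpha/Q$. Apply Lemma 3 to $y=s\sqrt d\,v$, with the singletons of $J$ as blocks. It gives $[\![s\sqrt d\,u]\!]\ge\alpha/(2Q)$ except with probability $Cd^{-K/8}$.

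A grid of mesh $1/d$ in $s$ has at most $d^{A+1}$ points. So, except with probability $Cd^{-A}$, every $s$ in the range has $[\![s\sqrt d\,u]\!]\ge\alpha/(2Q)-d^{-1/2}>\gamma'\omega$. □

*Proof of Proposition 2.* Let $\mathcal E$ be the exceptional event of Lemma 4 with $A=2$, and let $\kappa=d\,s_4(u^{(1)})$. By (8), Cauchy–Schwarz and (6),
$$\Lambda(x)\le Cs_4(x)+8\,\mathbb E[\kappa1_{\mathcal E}]\le C's_4(x).$$
Now apply Lemma 5 conditionally $n-1$ times, using (5) at each stage. For some constant $\gamma_n>0$, except with probability $Cd^{-A}$,
$$L_{\gamma_n\omega}(u^{(n)})\ge\min\{cd^{(n-1)/2}L_{\omega/8}(u^{(1)}),\ d^A\}.$$
For large $d$ we have $L\ge L_{\gamma_n\omega}\ge1$. Taking inverse squares and expectations finishes the proof. □

### A.4 Proof of the kink expansion (Lemma 2)

Put $\Psi_u(\xi)=\exp\big(-\frac12\sum_k\sin^2(\xi u_k)\big)$.

**Lemma 6 (Resonances).** *Uniformly over spread $u$,*
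$$\int_{\pi\omega}^\infty\frac{\Psi_u(\xi)}{\xi^2}\,d\xi\le(1+o(1))\frac{\sqrt{2\pi}}{6L(u)^2}+e^{-2\log^2d}.$$

*Proof.* Write $\xi=\pi\lambda$, and call $\lambda$ *resonant* if $[\![\lambda u]\!]\le\log d$. Since $\Psi_u(\pi\lambda)\le e^{-2[\![\lambda u]\!]^2}$, the other $\lambda$ contribute at most $e^{-2\log^2d}$.

Put $\lambda_0=0$, and let $\lambda_i$ be the least resonant point that is at least $\lambda_{i-1}+\omega$. The windows $[\lambda_i,\lambda_i+\omega]$ with $i\ge1$ cover all resonant points in $[\omega,\infty)$. Subadditivity gives $[\![(\lambda_i-\lambda_{i-1})u]\!]\le2\log d$, so $\lambda_i\ge iL(u)$.

Write $\lambda_iu\equiv e$ modulo $\mathbb Z^d$ with $\|e\|_2\le\log d$, and let $I=\{k:|e_k|\le d^{-1/8}\}$. The complement of $I$ has at most $d^{1/4}\log^2d$ elements, so $\|u_I\|_2^2=1-o(1)$. For $\lambda$ in the window and $k\in I$, we have $|e_k+(\lambda-\lambda_i)u_k|\le2d^{-1/8}$. Completing the square, we get, for some $\xi_i$,
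$$\sum_k\sin^2(\pi\lambda u_k)\ge(1-o(1))\pi^2\|e_I+(\lambda-\lambda_i)u_I\|_2^2\ge(1-o(1))(\xi-\xi_i)^2.$$
The window therefore contributes at most $(1+o(1))\sqrt{2\pi}/(\pi iL(u))^2$, uniformly in $i$. Sum over $i$. □

*Proof of Lemma 2.* *Step 1 (inversion).* Let $z=\sigma+i\xi$, $u=u^{(r-1)}$ and $M_u(z)=\prod_k\cosh(zu_k)$. Note that $|M_u(z)|\le e^{\sigma^2/2}$. Fourier inversion gives $y_+=\frac1{2\pi}\int e^{zy}z^{-2}d\xi$. Since $|y|=2y_+-y$,
$$\Delta_r(t)=\frac1\pi\int_{\mathbb R}e^{-zt}\,\frac{\mathbb EM_u(z)-\mathbb EM_\theta(z)}{z^2}\,d\xi.\tag{9}$$

*Step 2 (low frequencies).* Let $|\xi|\le\pi\omega$, so that $|z|\le4\omega$ for large $d$. For $|y|<\pi/2$ we have $\log\cosh y=y^2/2+\sum_{j\ge2}a_jy^{2j}$, with bounded coefficients and $a_2=-1/12$. Define $p_\nu$ by
$$\Phi(\zeta):=\exp\Big(\sum_{j\ge2}a_j\zeta^{j-1}z^{2j}s_{2j}(u)\Big)=\sum_{\nu\ge0}p_\nu(z,u)\zeta^\nu.$$
Then $p_0=1$ and $p_1=-z^4s_4(u)/12$. Each $p_\nu$ is a combination of products of weight $\nu$, whose coefficients are fixed polynomials in $z$ of degree at most $4\nu$.

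For spread $u$ we have $s_{2j}(u)\le d^{-(j-1)/2}$ and $M_u(z)=e^{z^2/2}\Phi(1)$. On $|\zeta|\le d^{1/8}$, the exponent of $\Phi$ has modulus at most
$$C|z|^2\sum_{j\ge2}(16d^{-1/4})^{j-1}=o(1).$$
Cauchy's estimate gives $|p_\nu|\le2d^{-\nu/8}$, so the terms with $\nu\ge8r$ total $O(d^{-r})$. For all unit $u$, the terms with $\nu<8r$ are bounded by a power of $d$. By (5), the event that $u$ is not spread is negligible, and
$$\mathbb EM_u(z)=e^{z^2/2}\sum_{\nu<8r}\mathbb Ep_\nu(z,u)+O(d^{-r}).$$
The same holds for $\theta$. Iterating (1) gives
$$\mathbb Es_4(u)-\mathbb Es_4(\theta)=\Big(\frac{-2}d\Big)^{r-1}\Big(s_4(x)-\frac3{d+2}\Big)=\beta+O(d^{-r}),$$
where $\beta=(-2/d)^{r-1}s_4(x)$. Proposition 1 handles the terms with $\nu\ge2$. We obtain
$$\mathbb EM_u(z)-\mathbb EM_\theta(z)=e^{z^2/2}\Big(-\frac{\beta z^4}{12}+O\big(d^{-r}(1+|z|)^{32r}\big)\Big)+O(d^{-r}).$$
Now $|e^{z^2/2}|=e^{(\sigma^2-\xi^2)/2}$ and $\frac1{2\pi}\int z^2e^{z^2/2-zt}d\xi=\varphi''(t)$. The low frequencies thus contribute $-\beta\varphi''(t)/6+O(e^{-\sigma t}d^{-r})$ to (9).

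*Step 3 (high frequencies).* We have $|\cosh(a+ia')|^2=1+\sinh^2a-\sin^2a'$. For spread $u$, this gives $|M_u(z)|\le(1+o(1))e^{\sigma^2/2}\Psi_u(\xi)$. By Lemma 6 and (5), the contribution of $\mathbb EM_u$ on $|\xi|>\pi\omega$ is at most
$$(1+o(1))\,\frac2\pi\cdot\frac{\sqrt{2\pi}}6\,e^{\sigma^2/2-\sigma t}\,\mathbb EL(u)^{-2}+O(e^{-\sigma t}d^{-r}).$$
The coefficient of $\mathbb EL(u)^{-2}$ equals $(\frac23+o(1))\varphi(t)e^{(t-\sigma)^2/2}$. The same estimate applies to $\theta$. Averaging Proposition 2 over a uniform input and using (1) gives $\mathbb EL(\theta)^{-2}=O(d^{-r})$, so that contribution joins the remainder. □

### A.5 Proof of Theorem 2

We use two published facts. A log-concave density has a unique optimal $N$-point codebook, which is its Lloyd–Max codebook (Kieffer, 1983). If laws converge in the quadratic Wasserstein distance to a law with a density and a unique optimal $N$-point codebook, then their optimal codebooks converge to it (Pollard, 1982; see also Liu & Pagès, 2020). So, for fixed $b$, the codebook of $X$ converges to the symmetric codebook of $q$. In this subsection $t_i$ and $w_i$ refer to that limit.

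*Step 1 (the lattice term vanishes).* Half of the entries of $\sqrt d\,u^{(1)}$ have magnitude $y_1=|\cos\vartheta+\sin\vartheta|$, and half have magnitude $y_2=|\cos\vartheta-\sin\vartheta|$. Hence
$$[\![s\sqrt d\,u^{(1)}]\!]^2=\frac d2\big([\![sy_1]\!]^2+[\![sy_2]\!]^2\big).$$
For $\omega/\sqrt d\le s\le1/3$ this equals $s^2d\ge\omega^2$. Since $y_1/y_2$ is irrational, it is at least $c_Rd$ on each fixed interval $[1/3,R]$. So $L_{\omega/8}(u^{(1)})/\sqrt d\to\infty$ and $\Lambda(x)\to0$. Lemmas 1 and 2 and Proposition 2 now give
$$d^{r-1}\operatorname{gap}_r(b,x)\to\frac{(-2)^r}{12}s_4(x)J,\qquad J:=\sum_iw_i(1-t_i^2)\varphi(t_i).$$

*Step 2 ($J=J_b$).* Write $q=q(G)=c_1+\sum_iw_i1_{\{G>t_i\}}$ and $e=G-q$. We have $\mathbb E[(G^3-3G)1_{\{G>t\}}]=(t^2-1)\varphi(t)$, and $G^3-3G$ is orthogonal to $1$ and $G$. Thus $J=\mathbb E[e(G^3-3G)]$.

The centroid condition says that $\mathbb E[e\mid q]=0$. Therefore $\mathbb E[eG]=\mathcal D_b$, and
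$$\mathbb E[eG^3]=\mathbb E[e(G^3-q^3)]=\mathbb E[e^2(G^2+Gq+q^2)].$$
The loss $e^2$ is a locally Lipschitz function of $G$ with derivative $2e$. Gaussian integration by parts gives $\mathbb E[G^2e^2]=\mathbb E[e^2+2Ge]=3\mathcal D_b$. Hence $J=\mathbb E[e^2(Gq+q^2)]=J_b$. The matching upper bound is Theorem 1. □

Since $\mathbb E[G1_{\{G>t\}}]=\varphi(t)$, we also have
$$0<J_b\le\sum_iw_i\varphi(t_i)=\mathbb E[Gq]=1-\mathcal D_b.\tag{10}$$

### A.6 Proof of Proposition 3

Write $\langle\cdot\rangle$ for the average over $F$, and put
$$y=\sqrt d\,u^{(1)}=\sum_j\delta_jx_j\chi_j,\qquad\kappa=\langle y^4\rangle,\qquad g=\sqrt d/L(u^{(1)}).$$
We must bound $\mathbb Eg^2$. By (8), $g^2\le8\kappa$. By (6), events of probability $o(1)$ contribute $o(1)$ to $\mathbb Eg^2$ and $\mathbb E\kappa$. By (5), we may therefore discard the sign patterns with $\|y\|_\infty>\log d$.

*Step 1 (rounding to the lattice).* Let $\bar y$ be $y$ rounded entrywise to the nearest multiple of $g$. Define $\varepsilon>0$ by $\varepsilon^2=2\log d/\omega$. The definition of $L$ gives $\langle(y-\bar y)^2\rangle^{1/2}\le\varepsilon^2$. In particular, $|y-\bar y|\le\varepsilon$ outside a fraction $\varepsilon^2$ of the coordinates.

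All of $y$, $\bar y$ and $g$ are $O(\log d)$. So replacing $\bar y$ by $y$ changes the average of a fixed polynomial in $\bar y,g,x_j,\chi_j$ by $o(1)$. This gives three facts.

1. $g^2\le\kappa+o(1)$, because $g^2\bar y^2\le\bar y^4$.
2. $g|x_j|\le1+o(1)$ for all $j$, because $\pm g\bar y\chi_j\le\bar y^2$.
3. If $g\ge1+\gamma$ with $\varepsilon\le\gamma\le1/4$, then $|y|\le\varepsilon$ on at least a fraction $\gamma$ of the coordinates. Indeed, $\bar y\ne0$ on a fraction at most $\langle\bar y^2\rangle/g^2\le(1+\varepsilon^2)^2/(1+\gamma)^2$, which is at most $1-\gamma-\varepsilon^2$ for large $d$.

Fact 1 and (1) give $\mathbb Eg^2\le3-2s_4(x)+o(1)$.

Suppose, for a contradiction, that $\mathbb Eg^2$ tends to a limit above $5/2$ along a sequence of inputs with $d\to\infty$. Pass to a subsequence on which $s_4(x)\to s$ and, for each $i$, the $i$-th largest $|x_j|$ tends to $a_i$. The bound just proved gives $s<1/4$. Dominated convergence gives $\sum a_i^4=s$, because the $i$-th largest magnitude is at most $i^{-1/2}$.

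*Step 2 (diffuse inputs).* Suppose $\sum a_i^2<1$. By characteristic functions, $S_x$ converges in law to $\sum a_i\eta_i+(1-\sum a_i^2)^{1/2}G$, which has no atoms. Each entry of $y$ has the law of $S_x$. For fixed $\gamma\in(0,1/4]$, Fact 3 and Markov's inequality give
$$\Pr(g\ge1+\gamma)\le\Pr(|S_x|\le\varepsilon)/\gamma+o(1)\to0.$$
So $\limsup\mathbb Eg^2\le1$, a contradiction.

*Step 3 (flipping one sign).* Now $\sum a_i^2=1$, so some $i$ has $0<a_i^2\le s$. Let $j$ index the $i$-th largest coordinate. Put $a=|x_j|$ and $\tau=\lim4a^2$, so that $0<\tau\le4s<1$.

Let primes denote the effect of reversing $\delta_j$, and also discard the patterns with $\|y'\|_\infty>\log d$. The function $f=\operatorname{sgn}(\delta_jx_j)\,y\chi_j$ has $\langle f\rangle=a$ and $\langle f^2\rangle=1$. Moreover $|y|=|f|$ and $|y'|=|f-2a|$. Thus
$$\bar\kappa:=\frac{\kappa+\kappa'}2=\langle f^4-4af^3\rangle+12a^2-8a^4=\langle(f-a)^4\rangle+6a^2(1-a^2)+a^4.$$
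Since $\langle(f-a)^4\rangle\ge(1-a^2)^2$, we always have
$$\bar\kappa\ge1+4a^2-4a^4.\tag{11}$$

Call a sign pattern *coarse* if $\max\{g,g'\}\ge1+\varepsilon$. By symmetry, consider the case $g\ge1+\varepsilon$. By Fact 3, some coordinate $k$ has both $|y_k|\le\varepsilon$ and $|y'_k-\bar y'_k|\le\varepsilon$. Then $|\bar y'_k|$ is within $2\varepsilon$ of $2a$. For large $d$ it is therefore a nonzero multiple of $g'$, and
$$g'\le2a+2\varepsilon<1.\tag{12}$$
Since $0<4a<2g$, the polynomial $z(z^2-g^2)(z-4a)$ is nonnegative on $g\mathbb Z$. Averaging it at the rounded $f$ gives $\langle f^4-4af^3\rangle\ge g^2(1-4a^2)-o(1)$. Hence every coarse pattern has
$$\bar\kappa\ge\max\{g,g'\}^2(1-4a^2)+12a^2-8a^4-o(1).\tag{13}$$

*Step 4 (optimization).* Along a further subsequence, let $p=\lim\Pr(\text{not coarse})$ and $\Gamma=\lim\mathbb E[\max\{g,g'\}^2;\,\text{coarse}]$. Since $g$ and $g'$ have the same law, (12) gives
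$$2\lim\mathbb Eg^2\le\Gamma+\tau+p(2-\tau).\tag{14}$$
Fact 2 gives $p\le1-\Gamma\tau/4$. Next, $\lim\mathbb E\bar\kappa=3-2s\le3-\tau/2$, so (11) and (13) give
$$(1-\tau)\Gamma+(1-p)(3\tau-\tau^2/2)+p(1+\tau-\tau^2/4)\le3-\tau/2.$$
This rearranges to
$$(1-\tau)(\Gamma-3+\tau/2)\le p\,(2\tau-\tau^2/4-1).\tag{15}$$

If $\Gamma\le3$, the right side of (14) is at most 5.

If $\Gamma>3$, the left side of (15) is positive, which forces $\tau>1/2$. Put $h=1-\tau\in(0,1/2)$. The last bracket in (15) is at most $3/4$. Inserting $p\le1-\Gamma\tau/4$ yields
$$\Gamma\le\frac{12+40h+8h^2}{3+13h}\le\frac{12}{3+h^2}.$$
The second inequality is equivalent to $36h+40h^2+8h^3\le36$, which holds for $h\le1/2$. Inserting the same bound on $p$ into (14), its right side is at most $2+\Gamma(3+h^2)/4\le5$.

In both cases $\lim\mathbb Eg^2\le5/2$, a contradiction. □

### A.7 Proofs of Theorem 3 and Corollary 2

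*Proof of Theorem 3.* Put $\mu=\min\{5/2,\,3-2s_4(x)\}$. Checking the cases $s_4\le1/4$ and $s_4\ge1/4$ shows that
$$\tfrac13s_4(x)+\tfrac23\mu\le\tfrac74.\tag{16}$$
For fixed $\sigma>0$, Lemma 2 and Proposition 3 give, uniformly in $x$ and $t\ge0$,
$$\Big|d\,\Delta_2(t)-\tfrac13s_4(x)\varphi''(t)\Big|\le\tfrac23\mu\,\varphi(t)e^{(t-\sigma)^2/2}+o(1).\tag{17}$$

We have $|\varphi''(t)|\le\varphi(0)$ and $\varphi(t)e^{(t-\sigma)^2/2}\le\varphi(0)e^{\sigma^2/2}$. Letting $d\to\infty$ and then $\sigma\to0$ gives
$$\limsup_{d\to\infty}\,d\sup_{x,t}|\Delta_2(t)|\le\tfrac74\varphi(0).\tag{18}$$
By Lemma 1, $d\,|\operatorname{gap}_2|/B\le\frac72\varphi(0)+o(1)$. By (4), the codebook $\{\pm B\}$ and the four-point input attain this value. This proves the first claim.

Now fix $b$. The finitely many knots and widths converge to the Gaussian ones, $t_i$ and $w_i$. For a fixed $\gamma>0$, apply (17) at the $i$-th knot with $\sigma=|t_i|+\gamma$, and sum using Lemma 1:
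$$d\,|\operatorname{gap}_2(b,x)|\le\tfrac13s_4(x)J_b+\tfrac23\mu\,e^{\gamma^2/2}\sum_iw_i\varphi(t_i)+o(1).$$
By (10) and (16), letting $\gamma\to0$ gives the bound $\frac74(1-\mathcal D_b)$. At $b=1$ we have $1-\mathcal D_1=2/\pi$, and Section 4 gives the matching lower bound. □

*Proof of Corollary 2.* As in Ben-Basat et al. (2026), Jensen's inequality bounds the error by $1-(\mathbb E|Y|)^2$. We have $\mathbb E|Y|=\mathbb E|X|+\Delta_r(0)$. Insert (3), together with (18) for $r=2$ and (2) for $r\ge3$. □
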